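# Exact Equivariance from Augmentation for Bayesian ReLU Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation makes a training objective symmetric, but the minimizers of a symmetric objective need not be symmetric. We prove that mean-field variational inference closes this gap for ReLU networks with one hidden layer, trained on noisy labels from a generic equivariant teacher. Above a finite sample size, with high probability and simultaneously for all widths at least that of the teacher, the evidence lower bound has a unique global optimum up to relabeling of the hidden units. This optimum is exactly equivariant on the whole input space. It prunes every superfluous unit and arranges the others in the weight-sharing pattern of a group convolution, although no such pattern is imposed. The result holds when each original example is counted once in the likelihood. We also show that equivariance can fail with probability tending to one if the variational posterior is replaced by a point estimate, or if augmented copies are counted as independent observations.

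## 1 Introduction

A symmetry of a learning task can be built into the network [1] or taught by augmenting the data. Augmentation needs no special architecture, but it is expected to give only approximate equivariance. Infinite ensembles are an exception [2, 3].

Dong, Flinth and Gerken [4] proposed to replace the ensemble by a single Bayesian neural network (BNN) trained with variational inference (VI). They showed that a set $H_G$ of symmetric variational parameters is preserved by gradient descent on augmented data. They also asked whether minimizing the variational objective drives the equivariance defect to zero, and how fast.

Their theorem answers this when the minimizer is unique. However, the objective is unchanged by permutations of the hidden units, so uniqueness fails as soon as two units learn different features. Overparameterization adds a second difficulty: one spare unit that fits noise in one direction is enough to break the symmetry.

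We answer the question for networks with one hidden ReLU layer and a realizable target. Our contributions are as follows.

- We prove that with high probability the equivariance defect of every global minimizer is **exactly zero** at finite sample size and finite width. The required sample size does not depend on the width. The minimizer lies in $H_G$ for a hidden representation that it selects itself, and it attracts nearby non-symmetric parameters.
- We obtain this from a structure theorem for mean-field VI in an overparameterized nonlinear model. The minimizer keeps exactly as many units as the teacher, gives all other units one common distribution, and is unique up to permutation.
- We show that the variational objective and its weighting both matter. One spare unit makes the maximum a posteriori (MAP) network non-equivariant. Counting augmented copies as independent data can do the same to the variational posterior.

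## 2 Related Work

**Equivariant networks and identifiability.** Agrawal and Ostrowski [5] classify invariant shallow ReLU networks, and Shahverdi et al. [6] show that identifiable equivariant networks are layerwise equivariant. These results start from a function that is already equivariant. Here the trained function differs from the teacher because of the noise, and its equivariance is what has to be proved.

**Augmentation and training dynamics.** Augmented training preserves the equivariant parameters but need not be attracted to them [7]. An added regularizer can make them attracting [8]. Exact equivariance is known for infinite ensembles [2, 3] and in the infinite-width mean-field limit [9]. The recent analysis of weight averaging in [10] assumes that training approaches an equivariant minimum. To our knowledge, no earlier result shows that the global optimum of a finite, unconstrained, overparameterized nonlinear BNN is equivariant.

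**Bayesian neural networks.** Like [4], Marks et al. [11] transfer symmetries to a variational optimum under a uniqueness hypothesis. Pruning by VI was observed and explained informally in [12, 13], and is understood exactly for matrix factorization [14]. Contraction rates for variational networks, such as [15], bound the defect but do not make it vanish. Coker et al. [16] study infinite width at fixed sample size, with a prior scaled by the width. Nagayasu and Watanabe [17] use inactive ReLU units to bound the exact Bayesian free energy from above. Our upper bound on the variational objective uses the same idea. The link between augmentation and tempering is discussed in [18, 19].

## 3 Theory

We first fix the model (Section 3.1). We then state the main theorem (Section 3.2) and examine what happens when the objective is changed (Section 3.3).

### 3.1 Preliminaries

**Networks and group actions.** A finite group $G$ acts faithfully on $\mathbb R^d$ by signed permutation matrices, and on $\mathbb R^{d'}$ by permutation matrices. Put $u=(x,1)\in\mathbb R^D$ with $D=d+1$, and let $G$ fix the last coordinate. The network of width $M$ is
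$$f(x;\theta)=\sum_{j=1}^M b_j\,(w_j\cdot u)_+,\qquad b_j\in\mathbb R^{d'},\ w_j\in\mathbb R^D .$$
Each unit has $p=D+d'$ parameters. A *hidden representation* is an action of $G$ on $\{1,\dots,M\}$. It induces the action $(\rho_\Theta(g)\theta)_{g\cdot j}=(gb_j,gw_j)$, which satisfies
$$f(gx;\rho_\Theta(g)\theta)=gf(x;\theta).\tag{1}$$

**Variational inference.** The prior is $p_0=\mathcal N(0,I)$. Under the variational distribution $q_\eta$ all weights are independent, with
$$b_j\sim\mathcal N(a_j,\operatorname{diag}s_j^2),\qquad w_j\sim\mathcal N(m_j,\operatorname{diag}r_j^2).$$
We call the law of $(b_j,w_j)$ the *factor* of unit $j$. The predictive map is $F_\eta(x)=\mathbb E_{q_\eta}f(x;\theta)$.

**Data augmentation.** From $n$ examples we form the $N=|G|n$ pairs $(gx_i,gy_i)$. With the likelihood $y\sim\mathcal N(f(x;\theta),\tau^2I)$, the objective of [4] is
$$\mathcal L_\beta(\eta)=\tfrac1N\,\mathbb E_{q_\eta}[-\log p(\mathcal D_{\rm aug}\mid\theta)]+\beta D_{\rm KL}(q_\eta\Vert p_0).$$
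We take $\beta=\beta_0/n$ with $\beta_0>0$ fixed. The choice $\beta=1/n$ counts each original example once. The choice $\beta=1/N$ counts every augmented copy.

**Equivariance.** The defect is $\Delta_F^{\rm eq}(\eta)=\mathbb E_{x,g}|F_\eta(gx)-gF_\eta(x)|^2$. Given a hidden representation, $H_G$ is the set of $\eta$ for which $q_\eta$ is $\rho_\Theta$-invariant. By (1), the defect vanishes on $H_G$. The objective $\mathcal L_\beta$ does not refer to any hidden representation.

### 3.2 Data augmentation gives exact equivariance

**Assumption 3.1 (Data).** The inputs are i.i.d. on a $G$-invariant compact convex set $\Omega$ with nonempty interior, with a density bounded between two positive constants. The labels are $y_i=f^*(x_i)+\sigma\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,I)$ and $\sigma\ge0$. The teacher
$$f^*(x)=\sum_{l=1}^k a_l^*(w_l^*\cdot u)_+,\qquad a_l^*\ne0,$$
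is equivariant, and the sets $\Pi_l=\{x:w_l^*\cdot u=0\}$ are distinct hyperplanes that meet the interior of $\Omega$.

**Assumption 3.2 (No cancellation).** No nonempty subfamily of the matrices $Q_l^*=a_l^*w_l^{*\top}$ sums to zero.

Both conditions on $f^*$ hold for almost every group-convolutional teacher $\sum_o\sum_{g\in G}ga_o(gw_o\cdot u)_+$ whose hyperplanes meet the interior of $\Omega$. For Assumption 3.2, note that the entries of the last column of any such sum add up to a nonzero polynomial in the $(a_o,w_o)$. Averaging a universal approximator over $G$ shows that these teachers are dense among continuous equivariant maps on $\Omega$.

The relevant inverse temperature is
$$\kappa=\frac{\sigma^2}{\beta_0\tau^2}.$$

**Theorem 3.3 (Exact equivariance of VI).** *Suppose that Assumptions 3.1 and 3.2 hold and that $\kappa<p/(p-1)$. There are $\delta,C,n_0>0$ such that for $n\ge n_0$, with probability at least $1-n^{-\delta}$, the following statements hold simultaneously for all widths $M\ge k$.*

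1. ***Uniqueness.*** *$\mathcal L_\beta$ has exactly one global minimizer $\hat\eta$, up to permutation of the hidden units.*
2. ***Pruning.*** *After renumbering, $|a_lm_l^\top-Q_l^*|\le n^{-1/2}\log^Cn$ for $l\le k$. The other $M-k$ units have one common factor, under which $\mathbb P(w\cdot u>0)\le n^{-1/(6d)}$ for every $x\in\Omega$. Moreover, $\sup_\Omega|F_{\hat\eta}-f^*|\le n^{-1/2}\log^Cn$.*
3. ***Equivariance.*** *We have $\hat\eta\in H_G$ for the hidden representation that permutes the first $k$ units as $G$ permutes the $\Pi_l$ and fixes the rest. Hence $f(g\,\cdot\,;\theta)$ and $gf(\cdot\,;\theta)$ have the same law as random functions on $\mathbb R^d$, and $\Delta_F^{\rm eq}(\hat\eta)=0$.*
4. ***Stability.*** *The Hessian of $\mathcal L_\beta$ at $\hat\eta$ is positive definite. Gradient descent with a small step therefore converges linearly to $\hat\eta$ from all nearby parameters, including those outside $H_G$.*

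A well-specified likelihood with $\beta=1/n$ has $\kappa=1$ and is always covered. The choice $\beta=1/N$ is covered when $\sigma^2\le\tau^2/|G|$, in particular for noiseless labels. By part 3, unconstrained VI on augmented data returns the same posterior as VI restricted in advance to the correct weight-sharing pattern.

The proof occupies Appendices A–E and has three main steps.

First, a ReLU unit can be switched off at a cost of $O(\log\log n)$, and the cheapest way to do so is unique. Any number of switched-off units together supply essentially one smooth feature. Every other unit costs at least a constant times $\log n$.

Second, rescaling a unit does not change its function. VI pays for $p$ coordinates, but only $p-1$ of them can be used to fit noise. When $\kappa(p-1)<p$, a superfluous unit therefore cannot recover its cost.

Third, once the superfluous units are off, the objective is strictly convex in suitable coordinates on a region containing all minimizers. This gives uniqueness up to permutation, which forces the symmetry.

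**Example 3.4 (Assumption 3.2 cannot be dropped).** Let $\Omega$ be the unit disc, $G=\{\pm I\}$ and $f^*(x)=\sum_{l=1}^3(v_l\cdot x)_+$, where the unit vectors $v_l$ sum to zero. Then $f^*$ is invariant. Proposition D.3, which does not use Assumption 3.2, shows that a minimizer of any width $M\ge3$ keeps exactly three units, one near each line $\mathbb R(v_l,0)$. A point of $H_G$ would need two units near each line. So no minimizer lies in $H_G$, for any hidden representation.

### 3.3 The role of the variational objective

Symmetric data, an invariant prior and an identifiable teacher are not sufficient by themselves.

**Theorem 3.5 (Symmetry breaking).** *Suppose that Assumptions 3.1 and 3.2 hold. Let $\Omega$ be the unit ball, $d\ge2$, $d'=1$, $\sigma=\tau$ and $M=k+1$. Each of the following holds with probability tending to one.*

1. ***Point estimates.*** *Suppose that $G$ leaves no line through the origin invariant, as for $C_4$ acting on the plane. Then no minimizer of $-\frac1N\log p(\mathcal D_{\rm aug}\mid\theta)+\frac\beta2|\theta|^2$ is invariant on $\Omega$.*
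2. ***Overcounting.*** *Let $G$ be the group of all signed permutations, $d\ge6$, $k=0$ and $\beta=1/N$. Then every minimizer of $\mathcal L_\beta$ has $\Delta_F^{\rm eq}>0$.*

The proof is in Appendix F. In both cases, VI on the same data with $\beta=1/n$ is exactly equivariant by Theorem 3.3.

## 4 Conclusion and limitations

For shallow ReLU networks and generic equivariant teachers, minimizing the variational objective on augmented data makes the equivariance defect zero at a finite sample size, however wide the network is. The reason is that VI removes the units that a point estimate would use to break the symmetry.

The proof is limited to one hidden layer, Gaussian regression and a realizable target. It describes global minimizers and their neighborhoods, and does not show that gradient descent finds them from a random start. The constants depend on the teacher and the dimension and may be large. Theorem 3.5 shows that some bound on $\kappa$ is necessary, but we do not claim that $p/(p-1)$ is sharp. Finally, estimating $F_{\hat\eta}$ from independent weight samples still incurs the Monte Carlo error studied in [4].

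## A The objective and the sample

Constants $c,C>0$ may change between occurrences and never depend on $n$ or $M$. We take $n$ large. We write $X\lesssim Y$ or $X=\tilde O(Y)$ for $|X|\le Y\log^Cn$. Rescale the teacher so that $|a_l^*|=1$.

**The noise.** Put $\alpha=1/(\beta_0\tau^2)$ and identify functions with their values on the augmented inputs, which are almost surely distinct. Define
$$\langle h,\psi\rangle=\frac\alpha{|G|}\sum_{i,g}h(gx_i)\cdot\psi(gx_i),\qquad \xi(gx_i)=\sigma g\varepsilon_i,\qquad W(h)=\langle\xi,h\rangle ,$$
and let $\|\cdot\|$ be the associated norm. With $\bar h(x)=|G|^{-1}\sum_gg^{-1}h(gx)$ we have $W(h)=\alpha\sigma\sum_i\varepsilon_i\cdot\bar h(x_i)$. Given the inputs, $W(h)$ is centered Gaussian, and Jensen's inequality gives
$$\operatorname{Var}W(h)=\alpha^2\sigma^2\sum_i|\bar h(x_i)|^2\le\kappa\|h\|^2.\tag{2}$$

**One unit.** For $\omega=(m,r)$ let $w\sim\mathcal N(m,\operatorname{diag}r^2)$, $v=(\sum_ir_i^2u_i^2)^{1/2}$ and $t=m\cdot u/v$. With $Z$ standard normal and $\varphi$ its density, put
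$$\Psi_j(t)=\mathbb E(Z+t)_+^j=\varphi(t)\int_0^\infty z^je^{tz-z^2/2}\,dz.\tag{3}$$
Define
$$\phi_\omega(x)=\mathbb E(w\cdot u)_+=v\Psi_1(t),\qquad S(\omega)=\mathbb E\|(w\cdot u)_+\|^2,\qquad V(\omega)=S(\omega)-\|\phi_\omega\|^2,$$
$$K(\omega)=\tfrac12\sum_i(m_i^2+r_i^2-1-2\log r_i),\qquad \Gamma(\omega)=K(\omega)+\tfrac{d'}2\log(1+S(\omega)).$$
The representation $w_i=m_i+r_iZ_i$ shows that $\phi_\omega(x)$ is $C$-Lipschitz in $\omega$, and that $\sqrt S$ and $\sqrt V$ are $C\sqrt n$-Lipschitz. It also shows that $\sqrt S$ is convex and $|\nabla^2S|\le Cn$. Differentiating the Gaussian density gives
$$|\nabla_\omega^j\phi_\omega(x)|\le C_j|\omega|(\min\nolimits_ir_i)^{-j}\qquad(x\in\Omega).\tag{4}$$

**The objective.** Let $h=F_\eta-f^*$. Let $\mathsf k_j$ be the KL divergence of factor $j$ from the prior, and let $\mathsf v_j=|a_j|^2V(\omega_j)+|s_j|^2S(\omega_j)$ be the variance of its random function. Since $gy_i=f^*(gx_i)+\xi(gx_i)$,
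$$\beta^{-1}\mathcal L_\beta=\tfrac12\|h\|^2-W(h)+\sum_j(\tfrac12\mathsf v_j+\mathsf k_j)+\text{const}.$$
The KL terms are coercive, so minimizers exist. The objective is strongly convex in the $s_{ji}$, with optimum $s_{ji}^2=1/(1+S(\omega_j))$. We always make this choice, which gives
$$\tfrac12\mathsf v_j+\mathsf k_j=\tfrac12|a_j|^2(1+V(\omega_j))+\Gamma(\omega_j).$$
Put $\Gamma_0=\min\Gamma\geq0$. It remains to minimize
$$\mathcal E=\tfrac12\|h\|^2-W(h)+E,\qquad E=\sum_je_j,\qquad e_j=\tfrac12\mathsf v_j+\mathsf k_j-\Gamma_0\ge0.\tag{5}$$

**The sample.** Put $\nu=1/(6d)$. The following hold with probability $1-O(1/n)$.

- **(S1)** Every ball centered in $\Omega$ with radius $\rho\in[n^{-1/(3d)},1]$ contains at least $cn\rho^d$ inputs.
- **(S2)** Every slab of width $\tilde O(n^{-1/2})$ contains $\tilde O(\sqrt n)$ augmented inputs.
- **(S3)** If $\psi$ has Lipschitz constant $\tilde O(1)$ on $\Omega$ and $\|\psi\|^2\le n^{1/4}$, then $\sup_\Omega|\psi|\le n^{-\nu}$.
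- **(S4)** We have $\|\xi\|^2\le Cn$. For fixed $C_0$, we also have $|W(\psi)|\le C\sqrt{\log n}\,(\|\psi\|+1/n)$ for all $\psi$ of the following two kinds:
  - sums of at most $C_0$ functions $a\phi_\omega$ with $|a|,|\omega|\le n$, where $r=0$ is allowed;
  - a unit vector times a partial derivative in $\omega$ of $\phi_\omega$ of order at most two, with $|\omega|\le n$ and $\min_ir_i\ge n^{-C_0}$.

The Vapnik–Chervonenkis inequality bounds the sampling error of all balls and slabs by $C\sqrt{\log n/n}$, which gives (S1) and (S2). If (S3) failed, then $|\psi|\ge n^{-\nu}/2$ in $\Omega$ on a ball of radius $\gtrsim n^{-\nu}$, so $\|\psi\|^2\gtrsim n^{1-(d+2)\nu}\ge\sqrt n$.

For (S4), the first claim is a chi-squared tail bound. Both families have boundedly many parameters and polynomial Lipschitz constants, using (4) for the second. They therefore have $n^{-2}$-nets of size $n^C$. Apply (2) and a union bound on the net, and $\|\xi\|^2\le Cn$ to the rounding error.

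We use finitely many values of $C_0$ and assume (S1)–(S4) from now on.

## B Dormant units

Put $\gamma=\nu/(100D)$. Call $\omega$, or a unit with this parameter, *dormant* if $\Gamma(\omega)\le\gamma\log n$, and *live* otherwise.

**Lemma B.1.**

(a) *If $\omega$ is dormant, then $|\omega|\le C\sqrt{\log n}$, $\min_ir_i\ge cn^{-\gamma}$, $t\le-\sqrt{2\nu\log n}$ on $\Omega$, and $\|\phi_\omega\|\le n^{-\nu/4}$.*

(b) *$\Gamma$ has a unique minimizer $\omega_0$, and $\Gamma_0\le C\log\log n$. With $\mathrm d(\omega)=\min(|\omega-\omega_0|,1)$, we have $\Gamma(\omega)-\Gamma_0\ge c\,\mathrm d(\omega)^2$.*

(c) *Write $\phi_0=\phi_{\omega_0}$. On a ball $\mathcal O$ around $\omega_0$ of radius $\gtrsim1$, we have $\nabla^2\Gamma\succeq I$ and $|\nabla V|+|\nabla^2V|\lesssim1$. On $\mathcal O\times\Omega$ we have $\phi_\omega\le2\phi_0$, and the first two derivatives of $\phi_\omega(x)$ in $(\omega,x)$ are $\tilde O(\phi_0(x))$.*

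(d) *If $\omega$ is dormant and $\psi=a(\phi_\omega-\phi_0)$, then $\|\psi\|+|W(\psi)|\lesssim n^{-\nu/4}|a|\,\mathrm d(\omega)$.*

*Proof.* (a) The first two bounds follow from $K\le\gamma\log n$. Also $S\le n^{2\gamma}$. Apply (S3) to the $|\omega|$-Lipschitz function $x\mapsto(\mathbb E(w\cdot u)_+^2)^{1/2}$. This gives $v^2\Psi_2(t)\le n^{-2\nu}$, so $\Psi_2(t)\le Cn^{2\gamma-2\nu}$ because $v\ge r_D$.

The function $\Psi_2$ is increasing, and (3) gives $\Psi_2(-\sqrt{2\nu\log n})\gtrsim n^{-\nu}$. The bound on $t$ follows, and with it $\mathbb P(w\cdot u>0)\le n^{-\nu}$. By Cauchy–Schwarz, $\|\phi_\omega\|^2\le n^{-\nu}S\le n^{-\nu/2}$.

(b) The choice $m=(0,\dots,0,-1)$, $r_i=1/\log n$ gives the bound on $\Gamma_0$.

Let $\omega$ be dormant with $S=S(\omega)\ge1/4$. Replace $r$ by $\lambda r$, where
$$\lambda^{-2}=1+\frac{\log(S\log n)}{\nu\log n}.$$
By (3) and (a), $\Psi_2(t/\lambda)\le\Psi_2(t)e^{-t^2(\lambda^{-2}-1)/2}\le\Psi_2(t)/(S\log n)$. So the new value of $S$ is at most $1/\log n$. Meanwhile $K$ increases by at most $D\log(1/\lambda)=o(1)\log(1+S)$. Hence $\Gamma(\omega)\ge\Gamma_0+c$. This last bound is immediate for live $\omega$.

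All minimizers therefore lie in $\{S<1/4\}$. On the convex set $\{S\le1\}$ the function $\log(1+S)$ is convex, since $\sqrt S$ is convex and $\log(1+z^2)$ is convex and increasing on $[0,1]$. As $\nabla^2K\succeq I$, we get $\nabla^2\Gamma\succeq I$ there. This proves (b).

(c) Since $K(\omega_0)\le C\log\log n$, we have $|\omega_0|\lesssim1$ and $r_{0,i}\gtrsim1$. On a ball of radius $\gtrsim1$ around $\omega_0$, we thus have $t\le0$, and $t$, $\log v$ and their first two derivatives are $\tilde O(1)$.

For $t\le0$, differentiating (3) gives $|\Psi_j^{(i)}(t)|\le C(1+|t|)^i\Psi_j(t)$. Here we use that the moments of the probability density proportional to $z^je^{tz-z^2/2}$ increase with $t$. So $\log\phi_\omega(x)$ and $\log(v^2\Psi_2(t))$ have first two derivatives $\tilde O(1)$. Shrink the ball by a power of $\log n$ so that $\phi_\omega\le2\phi_0$ and $S\le1/2$ on it. All claims follow.

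(d) In $\mathcal O$, integrate $\nabla_\omega\phi$ along the segment from $\omega_0$ and use (a), (c) and (S4). Outside $\mathcal O$ we have $\mathrm d(\omega)\gtrsim1$, and we apply (a) and (S4) to the two terms separately. ∎

Let $U_0=\{A\phi_0:A\in\mathbb R^{d'}\}$, and let $P$ be the orthogonal projection onto $U_0^\perp$. A very wide network can produce any element of $U_0$ almost for free. The next lemma shows that this does not interfere with fitting the teacher.

**Lemma B.2.** *We have $\|\phi_0\|\gtrsim\sqrt n\sup_\Omega\phi_0$. If $\psi$ is affine on each cell of an arrangement of at most $2k$ hyperplanes, then $\|\psi\|\lesssim\|P\psi\|$.*

*Proof.* Put $\mu=\sup_\Omega\phi_0$. By Lemma B.1(c) there is a ball $B\subset\Omega$ of radius $\gtrsim1$ on which $\phi_0\ge\mu/2$. The first claim follows from (S1). Passing to a ball smaller by a constant factor, we may assume that $B$ misses the hyperplanes.

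The function $\mathbb E(z+vZ)_+$ is convex in $(z,v)$ and has $v$-derivative $\varphi(z/v)$. Also $\partial_{x_1}^2v\ge r_1^2r_D^2/v^3\gtrsim1$, and $\phi_0\le v\varphi(t)$ since $t\le0$. Therefore
$$\partial_{x_1}^2\phi_0\ge\varphi(t)\,\partial_{x_1}^2v\gtrsim\mu\quad\text{on }B.$$
For any affine $L$ it follows that $\mu'=\sup_B|\phi_0-L|\gtrsim\mu$. Then $\phi_0-L$ has Lipschitz constant $\tilde O(\mu')$ on $B$, so its modulus is at least $\mu'/2$ on a ball of radius $\gtrsim1$. Apply this and (S1) to the component of $\psi$ along $A$. We obtain $\|A\phi_0\|\lesssim\|\psi-A\phi_0\|$ for every $A$, and the triangle inequality finishes the proof. ∎

## C The units that fit the teacher

For each $l$, fix closed balls $B_l^+$ and $B_l^-$ in $\Omega$, on the positive and negative sides of $\Pi_l$. Choose them to miss all teacher hyperplanes and all coordinate hyperplanes, and to be separated by no other $\Pi_{l'}$. By (S1), for matrices $L_l^\pm$,
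$$\psi=L_l^\pm u\ \text{ on }B_l^\pm\ \text{ for all }l\quad\Longrightarrow\quad\|\psi\|\ge c\sqrt n\max_{l,\pm}|L_l^\pm|.\tag{6}$$

**Lemma C.1.** *Fix $J_0$. Suppose that at most $J_0$ units satisfy $|a_j|^2(1+V(\omega_j))+|\omega_j|^2\le C\log n$, with $r_j=0$ allowed. Suppose that*
$$\Big\|\sum_ja_j\phi_{\omega_j}+\psi-f^*\Big\|\lesssim1,$$
*where the first two derivatives of $\psi$ are $\tilde O(1)$ on $\Omega$. Then there are $k$ distinct units, numbered $l\le k$, and signs $\epsilon_l$ such that*
$$\angle(m_l,\epsilon_lw_l^*)\le n^{-\nu/3},\qquad |a_l|,|m_l|\gtrsim1,\qquad |r_l|\lesssim n^{-1/2},\qquad S(\omega_l)\gtrsim n.$$

*Proof.* By (S3) the approximation error is at most $n^{-\nu}$ on $\Omega$. Fix $(d-1)J_0+1$ interior points of $\Omega$ on $\Pi_l$, off the other teacher hyperplanes, any $d$ of which are affinely independent. At each point take the symmetric second difference $\mathsf D$ normal to $\Pi_l$, with step $\rho=n^{-\nu/2}$.

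We have $|\mathsf Df^*|\ge c\rho$, while $\psi$ and the error contribute $\tilde O(\rho^2)$. So some unit has $|a|\,\mathsf D\phi_\omega\ge c\rho$. Since
$$0\le\mathsf D(w\cdot u)_+\le\rho|w|\,\mathbf 1\{|w\cdot u|\le\rho|w|\},$$
Cauchy–Schwarz gives $|a||\omega|\,\mathbb P(|w\cdot u|\le\rho|w|)^{1/2}\ge c$. Hence $|a|$, $|\omega|$ and this probability are all $\gtrsim1$.

The event $|w|>|\omega|\log n$ has probability at most $1/n$. Any Gaussian $X$ satisfies $\mathbb P(|X|\le z)\le Cz/|\mathbb EX|$. Together these give $|m\cdot u|\lesssim\rho|\omega|$. By pigeonhole, one unit has this property at $d$ of the points. Their vectors $u$ span $(w_l^*)^\perp$, so $m$ lies within $\tilde O(\rho|\omega|)$ of $\mathbb Rw_l^*$.

Choose $\epsilon_l$ with $\epsilon_l\,m\cdot w_l^*\ge0$. On $B_l^{\epsilon_l}$ we then have $v\ge c|r|$ and $m\cdot u+v\ge c|\omega|$. It follows that $\operatorname{Var}(w\cdot u)_+\ge c|r|^2$ and $\mathbb E(w\cdot u)_+^2\ge c|\omega|^2$ on this ball. By (S1), $V\ge cn|r|^2$ and $S\ge cn|\omega|^2$. Thus $|r|\lesssim n^{-1/2}$ and $|m|\ge|\omega|/2$, which proves all the bounds. Different $l$ give different units, because the lines $\mathbb Rw_l^*$ are distinct. ∎

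Call these $k$ units the *core*. Since $0\le\phi_\omega-(m\cdot u)_+\le v\varphi(t)$, (S2) gives
$$\|a_l\phi_{\omega_l}-a_l(m_l\cdot u)_+\|\lesssim n^{-1/4}.\tag{7}$$

Let $\mathcal C$ be the set of functions $f=\sum_{l\le k}a_l(m_l\cdot u)_+$ with $|a_l||m_l|\le\log^2n$ and $\angle(m_l,\epsilon_lw_l^*)\le n^{-\nu/3}$ for some signs $\epsilon_l$. Put $Q_l=a_lm_l^\top$. If $f,f'\in\mathcal C$ have the same signs, then
$$c\sqrt n\sum_l|Q_l-Q_l'|\le\|f-f'\|\le C\sqrt n\sum_l|Q_l-Q_l'|.\tag{8}$$
The lower bound follows from (6), because $f$ has $L_l^+-L_l^-=\epsilon_lQ_l$. For the upper bound, normalize $|m|=|m'|=1$. Applying $Q-Q'$ to vectors orthogonal to $m'$ gives $|a||m-m'|\le C|Q-Q'|$. The identity $(a-a')m'^\top=Q-Q'-a(m-m')^\top$ then gives $|a-a'|\le C|Q-Q'|$.

## D Exactly $k$ units are live

We bound the noise that a unit can fit by a description length, in the spirit of [20]. The next lemma saves one coordinate in $p$.

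**Lemma D.1.** *There is a fixed distribution $\pi$ on single-unit functions with the following property. If a factor has KL divergence $\mathsf k$ from the prior, then the law $\bar q$ of its random function satisfies*
$$D_{\rm KL}(\bar q\Vert\pi)\le(1-1/p)\,\mathsf k+C\log(2+\mathsf k).$$

*Proof.* To sample from $\pi$, choose an index $i_0$ and the signs of all $p$ parameters uniformly. Set $|\theta_{i_0}|=1$, and let the other $\log|\theta_i|$ be independent standard Cauchy variables.

Now let $\theta_i\sim\mathcal N(\mu_i,\varsigma_i^2)$ be the coordinates of the factor, with divergences $\mathsf k^{(i)}$. Put $\ell_i=\log(1+|\mu_i|/\varsigma_i)$. From $-\log\varsigma_i\le\mathsf k^{(i)}+\frac12$ and $\varsigma_i+|\mu_i|\le C(2+\mathsf k)$ we get
$$\ell_i\le\mathsf k^{(i)}+C\log(2+\mathsf k),\qquad \mathbb E\big|\log|\theta_i|\big|\le C(2+\mathsf k).$$
The density of $(\operatorname{sign}\theta_i,\log|\theta_i|)$ is at most $\sup_z|z|\varsigma_i^{-1}\varphi((z-\mu_i)/\varsigma_i)\le e^{\ell_i}$.

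Take $i_0$ to maximize $\ell_i$. Rescale each sample by $(b,w)\mapsto(b/\lambda,\lambda w)$ so that $|\theta_{i_0}|=1$. This preserves the function and shifts each other $\log|\theta_i|$ by $\pm\log|\theta_{i_0}|$. Conditioning on $\theta_{i_0}$ shows that the joint density of the remaining signs and logarithms is at most $\exp(\sum_{i\ne i_0}\ell_i)$. By Jensen's inequality, their cross-entropy with the Cauchy densities is at most $C\log(2+\mathsf k)$. Finally, $\sum_{i\ne i_0}\ell_i\le(1-1/p)\sum_i\ell_i$, and passing from parameters to functions cannot increase the divergence. ∎

The next lemma is the usual PAC-Bayesian change of measure [21], with a subspace left free.

**Lemma D.2.** *Fix $\vartheta\in(0,1)$ and $\ell\geq1$. Let a subspace $U$ and a distribution $\pi'$ on functions depend only on the inputs. With probability at least $1-2e^{-\ell}$, the following holds for every law $q'$ on functions, with mean $h'$ and variance $\mathsf v$, and every $\psi\in U$:*
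$$W(h'+\psi)\le\tfrac\vartheta2\big(\|h'+\psi\|^2+\mathsf v\big)+\tfrac\kappa\vartheta D_{\rm KL}(q'\Vert\pi')+C(\dim U+\ell).$$

*Proof.* We may assume $\kappa>0$. Let $P_U$ project onto $U^\perp$. By (2), $\exp\big(\frac\vartheta\kappa[W(P_U\tilde h)-\frac\vartheta2\|P_U\tilde h\|^2]\big)$ has expectation at most one over the noise. So its $\pi'$-average is at most $e^\ell$ with probability at least $1-e^{-\ell}$. On that event the Donsker–Varadhan inequality gives
$$W(P_Uh')\le\tfrac\vartheta2(\|P_Uh'\|^2+\mathsf v)+\tfrac\kappa\vartheta\big(D_{\rm KL}(q'\Vert\pi')+\ell\big).$$
With probability at least $1-e^{-\ell}$, the squared norm of $W|_U$ is at most $C(\dim U+\ell)$. Then $W(\psi')\le\frac\vartheta2\|\psi'\|^2+C(\dim U+\ell)$ for all $\psi'\in U$. Add the two bounds. ∎

**Proposition D.3.** *Suppose that Assumption 3.1 holds and $\kappa<p/(p-1)$. For some $\delta>0$, with probability at least $1-n^{-\delta}$, every minimizer of every width $M\ge k$ satisfies $\|h\|^2+E\le C\log n$ and has exactly $k$ live units, which form a core.*

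*Proof.* Give $k$ units the teacher's means and $r_i=n^{-1/2}$, and give the rest $(a,\omega)=(0,\omega_0)$. This choice has $\|h\|\le C$, so by (S4)
$$\min\mathcal E\le\tfrac{kp}2\log n+C\sqrt{\log n}.\tag{9}$$
Now fix a minimizer. Since $\frac12\|h\|^2-W(h)\ge-\frac12\|\xi\|^2$, we have $E\le Cn$. Write
$$h=\Big(\sum_{\rm live}a_j\phi_{\omega_j}-f^*\Big)+A\phi_0+R,\qquad A=\sum_{\rm dormant}a_j.$$
By Lemma B.1(b), $|a_j|\,\mathrm d(\omega_j)\le Ce_j$. Lemma B.1(d) therefore gives
$$\|R\|+|W(R)|\lesssim n^{-\nu/4}E.\tag{10}$$

Choose $\vartheta<1$ with $\vartheta^2>\kappa(1-1/p)$. Let $\pi_\Sigma$ be the law of a sum of $J$ independent samples from $\pi$, where $\mathbb P(J=j)=2^{-j-1}$. A live unit has $\frac12\mathsf v_j+\mathsf k_j=e_j+\Gamma_0>\gamma\log n$, while $\Gamma_0=o(\log n)$. So for any set $\mathcal J$ of live units, Lemma D.1 shows that the law $q_{\mathcal J}$ of their summed random function satisfies
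$$\tfrac\vartheta2\sum_{\mathcal J}\mathsf v_j+\tfrac\kappa\vartheta D_{\rm KL}(q_{\mathcal J}\Vert\pi_\Sigma)\le(\vartheta+o(1))\sum_{\mathcal J}e_j+C.\tag{11}$$
We apply Lemma D.2 three times. None of the three events depends on $M$.

**Step 1: A rough bound.** Take an $n^{-3\gamma}$-net of the dormant set that contains $\omega_0$ and has $\tilde O(n^{6D\gamma})$ points. Let $U$ be spanned by vector multiples of the $\omega$-derivatives of $\phi_\omega$ of order less than $j_0$ at the net points. For fixed $j_0$, $\dim U\le n^{7D\gamma}$.

A dormant $\omega$ is within $\min(n^{-3\gamma},\mathrm d(\omega))$ of the net. By (4), its Taylor remainder is at most $n^{2\gamma j_0-3\gamma(j_0-1)}\mathrm d(\omega)$ on $\Omega$. This is at most $n^{-3}\mathrm d(\omega)$ for a large constant $j_0$. The sum of all dormant means is therefore uniformly within $Cn^{-3}E\le Cn^{-2}$ of $U$. This error has norm and noise term $o(1)$.

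Apply Lemma D.2 to this $U$ with $\ell=\log n$, taking $\pi'$ and $q'$ to be $\pi_\Sigma$ and $q_{\rm live}$ shifted by $-f^*$. Together with (5), (9) and (11), it gives $\|h\|^2+E\le Cn^{7D\gamma}$.

**Step 2: Boundedly many live units.** As $7D\gamma<\nu/4$, (10) now gives $\|R\|+|W(R)|=o(1)$. We can therefore repeat the last argument with $U=U_0$, and obtain $\|h\|^2+E\le C\log n$. In particular, the number of live units is bounded by a constant.

The triangle inequality gives $\|A\phi_0\|\lesssim\sqrt n$. By Lemmas B.2 and B.1(c), the first two derivatives of $A\phi_0$ are $\tilde O(1)$. So Lemma C.1 provides a core among the live units. Its bounds on $r_l$ and $S(\omega_l)$ give
$$e_l\ge\Gamma(\omega_l)-\Gamma_0\ge\tfrac p2\log n-C\log\log n\qquad(l\le k).\tag{12}$$

**Step 3: No further live units.** Let $\mathcal J$ be the set of live units outside the core. We show that the core has a short description once the units in $\mathcal J$ are given.

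Let $\mathcal C'$ be a maximal $1$-separated subset of $\mathcal C$. Define $\pi'$ as follows. Draw $f_{\rm ex}\sim\pi_\Sigma$. Rank the $f'\in\mathcal C'$ by increasing $\|P(f'+f_{\rm ex}-f^*)\|$, and choose the $i$th with probability proportional to $i^{-2}$. Output $f'+f_{\rm ex}-f^*$.

By Lemma B.2, the elements for which this norm is at most $z$ have mutual distances $\tilde O(z)$. By (8) and a volume bound, their number is at most
$$2^k(1+z\log^Cn)^{kDd'}.\tag{13}$$

By (7), some $f'\in\mathcal C'$ is within distance $2$ of the sum of the core means. Let $q'$ be the law of $f'+f_{\rm ex}-f^*$ for this $f'$ and $f_{\rm ex}\sim q_{\mathcal J}$. Step 2 gives $\mathbb E\|P(f'+f_{\rm ex}-f^*)\|^2\le C\log n$. By (13) and Jensen's inequality, the expected logarithm of the rank of $f'$ is $O(\log\log n)$. The chain rule gives
$$D_{\rm KL}(q'\Vert\pi')\le D_{\rm KL}(q_{\mathcal J}\Vert\pi_\Sigma)+C\log\log n.$$

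Replacing the core by $f'$ and removing $R$ changes $W(h)$ and $\|h\|^2$ by $O(\sqrt{\log n})$, by (S4). Apply Lemma D.2 with $U=U_0$ and $\ell=2\delta\log n$, and use (11) and (12):
$$\mathcal E\ge\tfrac{kp}2\log n+(1-\vartheta)\sum_{\mathcal J}e_j-(C\delta+o(1))\log n.$$
Here $C$ does not depend on $\delta$. If $\mathcal J$ is nonempty, the sum is at least $(\gamma-o(1))\log n$. For small $\delta$ this contradicts (9). The total failure probability is $2n^{-2\delta}+O(1/n)\le n^{-\delta}$. ∎

## E Proof of Theorem 3.3

We work on the event of Proposition D.3.

**Step 1: Locating the minimizers.** For a minimizer, put $f=\sum_{l\le k}a_l(m_l\cdot u)_+$. By (7) and (10), $h=f-f^*+A\phi_0+o(1)$ in norm. Lemma B.2 gives $\|f-f^*\|\lesssim1$, and hence $\|A\phi_0\|\lesssim1$.

By (6), $\epsilon_lQ_l=Q_l^*+\tilde O(n^{-1/2})$. On each ball $B_l^\pm$, the matrix of $f-f^*$ is then $-\sum_{l':\epsilon_{l'}=-1}Q_{l'}^*+\tilde O(n^{-1/2})$. By (6) again and Assumption 3.2, all $\epsilon_l=1$.

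For a core unit, stationarity in $r_i$ reads
$$\frac1{r_i}=r_i+\langle h-\xi,a\,\partial_{r_i}\phi_\omega\rangle+\tfrac12|a|^2\partial_{r_i}V+\frac{d'\,\partial_{r_i}S}{2(1+S)}.$$
Since $K\le C\log n$, we have $\min_ir_i\ge n^{-C}$, so (S4) applies. With the Lipschitz bounds of Appendix A, the right side is $\tilde O(\sqrt n)$. Thus $r_i\gtrsim n^{-1/2}$.

Replacing a dormant unit by $(0,\omega_0)$ cannot decrease $\mathcal E$. Therefore
$$e_j\le|\langle h-\xi,a_j\phi_{\omega_j}\rangle|+\tfrac12\|a_j\phi_{\omega_j}\|^2\lesssim n^{-\nu/4}.$$

For a core unit use coordinates $Y_l=(\zeta_l,z_l,\varrho_l,\lambda_l)$, with $\zeta_l\perp a_l^*$, defined by
$$a_l=e^{-\lambda_l}\hat a_l,\quad \omega_l=e^{\lambda_l}\hat\omega_l,\quad \hat a_l=a_l^*+\frac{\zeta_l}{\sqrt n},\quad \hat\omega_l=(\hat m_l,\hat r_l)=\Big(w_l^*+\frac{z_l}{\sqrt n},\frac{\varrho_l}{\sqrt n}\Big).$$
For $j>k$ use $Y_j=(a_j,\omega_j-\omega_0)$. We have shown that every minimizer, with its core numbered first, lies in a set $\mathcal R$ given by
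$$|\zeta_l|,\ |z_l|,\ \varrho_{li}^{\pm1},\ e^{\pm\lambda_l}\lesssim1,\qquad \max_{j>k}|Y_j|\lesssim n^{-\nu/8},\qquad \sum_{j>k}|Y_j|^2\lesssim1,\qquad\|A\phi_0\|\lesssim1,$$
with fixed powers of $\log n$ and $A=\sum_{j>k}a_j$. This set is convex. By Lemma B.1(c), $\|h\|\lesssim1$ throughout $\mathcal R$.

**Step 2: Strict convexity on $\mathcal R$.** Let dots denote derivatives along a straight line in $Y$. Then
$$\ddot{\mathcal E}=\|\dot h\|^2+\langle h-\xi,\ddot h\rangle+\sum_j\ddot e_j.\tag{14}$$

The mean of core unit $l$ is $\hat a_l\phi_{\hat\omega_l}$. Choose a slab of width $\tilde O(n^{-1/2})$ around $\Pi_l$ outside which $|t|\ge\log n$ and $t$ has the sign of $w_l^*\cdot u$. Outside the slab, $\phi_{\hat\omega}$ and $\operatorname{Var}(w\cdot u)_+$ equal $\hat m\cdot u$ and $v^2$ on the positive side and vanish on the negative side. The errors in these statements, and their first two derivatives, are at most $n^{-10}$.

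Inside the slab, $|t|\lesssim1$, and $v$ and all $\hat r_i$ are within logarithmic factors of $n^{-1/2}$. There, derivatives in $\hat\omega$ of order $i\le2$ are $\tilde O(n^{(i-1)/2})$ for $v\Psi_1(t)$ and $\tilde O(n^{(i-2)/2})$ for $v^2(\Psi_2-\Psi_1^2)(t)$. Since $v^2$ is convex in $\hat r$, (S2) yields at $\hat\omega_l$
$$\|\nabla\phi\|\lesssim\sqrt n,\qquad\|\nabla^2\phi\|\lesssim n^{3/4},\qquad|\nabla V|\lesssim\sqrt n,\qquad\nabla^2V\succeq-\tilde O(\sqrt n)I.\tag{15}$$
Each derivative with respect to $(\zeta,z,\varrho)$ carries a factor $n^{-1/2}$. We now bound the three terms of (14).

*The residual term.* Use (15) for the core, Lemma B.1(a,c) for the other units, and (S4). Since $\ddot h$ is a sum over units,
$$|\langle h-\xi,\ddot h\rangle|\lesssim n^{-1/4}\sum_{l\le k}|\dot Y_l|^2+n^{-\nu/4}\sum_{j>k}|\dot Y_j|^2.$$

*The unit costs.* For $j>k$, Lemma B.1(c) and $|a_j|\lesssim n^{-\nu/8}$ give $\ddot e_j\ge\frac12|\dot Y_j|^2$. For a core unit, up to a constant,
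$$e_l=\tfrac12e^{-2\lambda}|\hat a|^2+\tfrac12e^{2\lambda}|\hat\omega|^2+\tfrac12|\hat a|^2V(\hat\omega)+\tfrac{d'}2\log\big(1+e^{2\lambda+\log S(\hat\omega)}\big)-D\lambda-\sum_i\log\varrho_i.$$
The first two terms have second $\lambda$-derivative at least $4|\hat a||\hat\omega|\ge c$, and their other second derivatives are $\tilde O(n^{-1/2})$. By (15), the Hessian of the third is at least $-\tilde O(n^{-1/2})I$. The Hessian of the fourth is at least $-Cn^{-1}I$. Indeed, $\log(1+e^z)$ is convex with slope in $(0,1)$, while $S(\hat\omega)\ge cn$ and $|\nabla S|+|\nabla^2S|\le Cn$. Hence
$$\ddot e_l\ge c\dot\lambda_l^2+\sum_i\dot\varrho_{li}^2/\varrho_{li}^2-\tilde O(n^{-1/2})|\dot Y_l|^2.$$

*The first term.* Put
$$\psi=n^{-1/2}\sum_{l\le k}\big(\dot\zeta_lw_l^{*\top}+a_l^*\dot z_l^\top\big)u\;\mathbf 1\{w_l^*\cdot u>0\}.$$
The core's contribution to $\dot h$ differs pointwise from $\psi$ by $\tilde O(n^{-1})|\dot Y|$ outside the slabs and by $\tilde O(n^{-1/2})|\dot Y|$ inside them. The other units contribute
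$$\dot A\phi_0+\sum_{j>k}\big[\dot a_j(\phi_{\omega_j}-\phi_0)+a_j\nabla\phi_{\omega_j}\cdot\dot\omega_j\big].$$
The last sum has norm $\lesssim n^{-\nu/4}\sum_{j>k}|Y_j||\dot Y_j|\lesssim n^{-\nu/4}|\dot Y|$, uniformly in $M$. So $\|P\dot h-P\psi\|\lesssim n^{-\nu/4}|\dot Y|$. By Lemma B.2, (6) and $\dot\zeta_l\perp a_l^*$,
$$\|P\psi\|^2\gtrsim\sum_{l\le k}(|\dot\zeta_l|^2+|\dot z_l|^2).$$

Adding the three estimates gives
$$\ddot{\mathcal E}\ge\big(\log^{-C}n-\tilde O(n^{-\nu/4})\big)|\dot Y|^2\qquad\text{on }\mathcal R.\tag{16}$$

**Step 3: Conclusion.** By (16), $\mathcal R$ contains only one minimizer. This proves part 1.

Permuting the dormant units preserves $\mathcal R$ and $\mathcal E$, so they share one factor. Their total mean is $A\phi_\omega$ with $\omega\in\mathcal O$, which is $\tilde O(n^{-1/2})$ on $\Omega$ by Lemmas B.1(c) and B.2. The rest of part 2 follows from Step 1 and Lemma B.1(a).

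Applying $(b,w)\mapsto(gb,gw)$ to every unit preserves the variational family, the prior, the augmented likelihood and $\Gamma$. It therefore maps $\hat\eta$ to a minimizer, which by part 1 is a relabeling of $\hat\eta$. So $G$ fixes the common dormant factor and permutes the $k$ live factors. These are pairwise distinct, so the permutations form an action of $G$, for which $\hat\eta\in H_G$. Since $f^*$ is equivariant, $G$ permutes its kink hyperplanes $\Pi_l$. The angle bound of Lemma C.1 identifies the two actions. Equation (1) completes part 3.

Finally, the Hessian in (16) is the Schur complement of the positive definite block belonging to the $s_{ji}$. So the full Hessian is positive definite. At a critical point this property does not depend on the smooth parametrization, which proves part 4. ∎

## F Proof of Theorem 3.5

Redundant units can raise the log-likelihood by order $\log n$, as Fukumizu [22] showed for smooth networks. We use a version in which one ReLU fits the noise on a small cap.

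**Fitting noise on a cap.** Fix a two-dimensional linear subspace with pointwise stabilizer $G_0$. For a unit vector $z$ in it, put $\psi_z(x)=(z\cdot x-1+n^{-\nu})_+$. On $\Omega$ this function is supported within $\sqrt2\,n^{-\nu/2}$ of $z$. By (S1), $\|\psi_z\|^2\ge c\sqrt n$.

Choose greedily $cn^{\nu/2}$ such vectors whose orbits are more than $3n^{-\nu/2}$ apart. The functions $\bar\psi_z$ have disjoint supports, so the $W(\psi_z)$ are independent. Since $\psi_z$ is nonnegative and $G_0$-invariant, the identity in (2) gives $\operatorname{Var}W(\psi_z)\ge\kappa|G_0||G|^{-1}\|\psi_z\|^2$. With probability tending to one, some $z$ and $a=W(\psi_z)/\|\psi_z\|^2=o(1)$ therefore satisfy
$$W(a\psi_z)-\tfrac12\|a\psi_z\|^2\ge\Big(\frac{\kappa\nu|G_0|}{2|G|}-o(1)\Big)\log n.\tag{17}$$

**Part 1.** The rescaled objective is $\frac12\|h\|^2-W(h)+\frac12|\theta|^2$ with $h=f(\cdot\,;\theta)-f^*$. By (17), its value at $f^*+a\psi_z$ is at most $-c\log n$. A minimizer has $|\theta|^2\le Cn$, so (S4) gives $\|h\|^2+|\theta|^2\le C\log n$.

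Suppose that a minimizer is invariant on $\Omega$. Let $\mathcal K$ be the set of hyperplanes along which it has a kink inside $\Omega$. This set is $G$-invariant and has at most $k+1$ elements. On $\Omega$ the network is an affine function plus one unit for each element of $\mathcal K$.

Let $\mathcal K_l$ consist of the elements whose defining vector is within angle $n^{-\nu/3}$ of $\pm w_l^*$. These sets are disjoint and permuted by $G$, and they are nonempty by Lemma C.1. If $|\mathcal K|=k+1$, then either exactly one $\mathcal K_l$ has two elements, or exactly one hyperplane lies in none of them. In both cases $G$ preserves a hyperplane and hence its normal line, which is excluded. So the network is an element of $\mathcal C$ plus an affine function.

Adding an affine function does not change the jumps $L_l^+-L_l^-$. By (6) and (8), for each choice of signs this class is bi-Lipschitz equivalent to a subset of a Euclidean space of fixed dimension. Its part with $\|h\|^2\le C\log n$ thus has a $1$-net of size $\tilde O(1)$. A union bound on the net, with (S4) for the rounding error, gives $W(h)-\frac12\|h\|^2\le C\sqrt{\log n}$ with probability tending to one. This contradicts the value $-c\log n$.

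**Part 2.** Here $\kappa=|G|$. A coordinate plane has $|G_0|=2^{d-2}(d-2)!$, and for $d\ge6$ this exceeds $6d(d+2)=p/\nu$. Give the single unit the means of $a\psi_z$ and $r_i=n^{-1/2}$. By (17),
$$\min\mathcal E\le\tfrac12\big(p-\nu|G_0|+o(1)\big)\log n\le-c\log n.$$
As in part 1, (S4) gives $\|h\|^2+E\le C\log n$ at a minimizer.

Suppose that $h=a\,v\Psi_1(m\cdot u/v)$ is invariant on $\Omega$. We have $a\ne0$ because $\mathcal E<0$. Since $v$ is even in $x$ and $\Psi_1$ is strictly increasing, $m=(0,\dots,0,m_D)$.

Rescale the unit so that $|m_D|+r_D=1$. This preserves $h$ and $|a|^2V$, and leaves $|\log r_i|\le C\log n$. Round each $\log r_i$ down to a multiple of $1/\log n$ to get $r'$, and put $m_D'=\pm(1-r_D')$ with the sign of $m_D$. There are $\tilde O(1)$ possible results $\omega'$.

The $\chi^2$-divergence of the rounded Gaussian from the original is $O(\log^{-2}n)$. By Cauchy–Schwarz,
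$$\|h-a\phi_{\omega'}\|^2\le C|a|^2V/\log^2n=o(1).$$
By a union bound, $\sup_{a'}\big[W(a'\phi_{\omega'})-\frac12\|a'\phi_{\omega'}\|^2\big]\le C\log\log n$ for all $\omega'$, with probability tending to one. After undoing the rescaling, (S4) controls the rounding error. Hence $\mathcal E\ge-C\sqrt{\log n}$, a contradiction. So $F_\eta$ is not invariant on $\Omega$, and $\Delta_F^{\rm eq}>0$ by continuity. ∎
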